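\documentclass[aps,prb,twocolumn,amssymb,amsmath]{revtex4-2}
\usepackage{hyperref}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Dissipative spectral form factor of the elliptic Ginibre unitary ensemble from a single Gaussian average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the exact formulas of Sen, Kumar, Sarkar and Kulkarni for the dissipative spectral form factor (DSFF) of the elliptic Ginibre unitary ensemble (eGinUE), and of their scaling relation with the Gaussian unitary ensemble (GUE). The proof covers every dimension, every complex time and every crossover parameter $0\le\tau\le1$. It starts from the joint eigenvalue density and uses that the Vandermonde determinant is harmonic and homogeneous. It needs no Hermite polynomials, orthogonality relation or correlation kernel. The scaling relation is obtained before either side is evaluated, and in a stronger form: the projection of the eGinUE spectrum on a line is distributed as a rescaled GUE spectrum whose levels receive independent Gaussian displacements. We also recover the large-dimensional approximations, at bounded times for the disconnected part and with a uniform absolute error bound for the connected part.
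\end{abstract}

\maketitle

\textit{Introduction.--}
Spectral form factors measure correlations between eigenvalues on all scales, and their \emph{dip-ramp-plateau} profile is a standard sign of quantum chaos. For the Gaussian unitary ensemble (GUE), the spectral form factor (SFF) is known at finite dimension in terms of Laguerre polynomials~\cite{BH,dC,Oku}. Li, Prosen and Chan introduced its analogue for complex spectra, the dissipative spectral form factor (DSFF), and computed it for the Ginibre unitary ensemble (GinUE)~\cite{LPC}. Sen, Kumar, Sarkar and Kulkarni~\cite{Sen} then treated the elliptic ensemble (eGinUE), which contains both cases. They found exact formulas and a scaling relation that reduces the DSFF to the SFF of the GUE.

Their derivation expresses the correlation kernel through Hermite polynomials that are orthogonal in the plane~\cite{vEM,DGIL}. It integrates products of these with an addition formula, and evaluates a remaining sum by computer algebra. The scaling relation is then seen by comparing the final expressions; its GinUE case is reported in the same way in Forrester's review~\cite{For}. Akemann, Byun and Oh~\cite{ABO} have since proved precise asymptotics across the regimes of non-Hermiticity. Their finite-dimensional formulas also pass through the kernel and the Fourier integrals of the planar orthogonal polynomials.

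In this work, we prove the exact results of Ref.~\cite{Sen} directly from the eigenvalue density. We differentiate one Gaussian generating function, and two elementary properties of the Vandermonde determinant give the scaling relation. The Laguerre formulas then follow from the binomial theorem. The GinUE and GUE endpoints are included without taking limits.

\textit{Dissipative Spectral Form Factor (DSFF).--}
Let $z_j=x_j+iy_j$, $1\le j\le D$, be the eigenvalues of a random matrix, and let $\langle\cdot\rangle$ be the ensemble average. At complex time $T=t+is=|T|e^{i\varphi}$, put
\begin{align}\label{proj}
p_j=x_j\cos\varphi+y_j\sin\varphi ,
\end{align}
so that $tx_j+sy_j=|T|p_j$. The DSFF and its disconnected part are
\begin{equation}\label{def}
\begin{aligned}
\cF(t,s)&=\frac1D\Big\langle\Big|\sum_j e^{i|T|p_j}\Big|^2\Big\rangle,\\
\cF_{\rm dis}(t,s)&=\frac1D\Big|\Big\langle\sum_j e^{i|T|p_j}\Big\rangle\Big|^2 .
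\end{aligned}
\end{equation}
The connected part is defined by
\begin{align}\label{split}
\cF=1+\cF_{\rm dis}-\cF_{\rm conn}.
\end{align}
This is the decomposition of Ref.~\cite{Sen}, where the mean density entering $\cF_{\rm dis}$ is written as the diagonal of the kernel. Thus the DSFF is the ordinary SFF of the real numbers $p_j$, the projections of the eigenvalues in the direction $\varphi$.

\textit{Elliptic Ginibre Unitary Ensemble (eGinUE).--}
For $0\le\tau<1$, take $\mathbf H=\mathbf S+i\mathbf A$, where $\mathbf S$ and $\mathbf A$ are independent $D\times D$ Hermitian matrices with densities proportional to $e^{-D\tr\mathbf S^2/(1+\tau)}$ and $e^{-D\tr\mathbf A^2/(1-\tau)}$. The eigenvalues, labelled in random order, have density~\cite{FKS}
\begin{align}\label{jpdf}
\mathcal P(z)\propto|\Delta(z)|^2\prod_{j=1}^D e^{-\frac{Dx_j^2}{1+\tau}-\frac{Dy_j^2}{1-\tau}},
\end{align}
where $\Delta(z)=\prod_{j<l}(z_l-z_j)$. The case $\tau=0$ is the GinUE. At $\tau=1$ we set $\mathbf A=0$. This is the GUE, whose real eigenvalues $\lambda_j$ have density proportional to $\Delta(\lambda)^2\prod_je^{-D\lambda_j^2/2}$~\cite{Mehta}. We write $\cF^{\rm GUE}(t)$ for $\cF(t,0)$ at $\tau=1$, and likewise for its two parts. These classical densities are the only facts from random matrix theory that we use.

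\textit{Calculations and results.--}
Define $\eta\ge0$, $\sigma\ge0$ and $\bT$ by
\begin{equation}\label{par}
\begin{gathered}
\eta^2=\frac{(1+\tau)^2\cos^2\varphi+(1-\tau)^2\sin^2\varphi}{4},\\
\sigma^2=\frac{1-\tau^2}{4},\qquad \bT=\frac{\eta^2|T|^2}{D}.
\end{gathered}
\end{equation}
The result of Ref.~\cite{Sen} that we prove is the following. \emph{For all $D\ge1$, $0\le\tau\le1$ and $t,s\in\mathbb R$,}
\begin{align}
\cF_{\rm dis}(t,s)&=\frac1D e^{-\frac{(1+\tau)t^2+(1-\tau)s^2}{2D}}\big[L_{D-1}^{(1)}(\bT)\big]^2,\label{dis}\\
\cF_{\rm conn}(t,s)&=\frac1D e^{-\frac{(1+\tau)t^2+(1-\tau)s^2}{2D}}\nonumber\\
&\quad\times\sum_{n,m=0}^{D-1}\frac{m!}{n!}\,\bT^{n-m}\big[L_m^{(n-m)}(\bT)\big]^2,\label{conn}
\end{align}
\emph{and each part satisfies the scaling relation}
\begin{align}\label{scaling}
\cF_{\rm dis,conn}(t,s)=e^{-\frac{(1-\tau^2)|T|^2}{4D}}\,\cF^{\rm GUE}_{\rm dis,conn}\big(\sqrt{D\bT}\big).
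\end{align}
Here, for integers $m\ge0$ and $q\ge-m$, the Laguerre polynomial is
\begin{align}\label{lag}
L_m^{(q)}(x)=\sum_{l=0}^m\binom{m+q}{m-l}\frac{(-x)^l}{l!}.
\end{align}
For $q<0$ it is divisible by $x^{-q}$. Each summand in Eq.~\eqref{conn} is therefore a polynomial in $\bT$, and is read as such at $\bT=0$.

The complete proof is in Sec.~\ref{S1} of the Supplemental Material. It treats Eq.~\eqref{jpdf} as independent Gaussian variables weighted by $|\Delta|^2$. In their generating function, the ellipticity appears through a factor $e^{\tau(u\cdot u+v\cdot v)/2}$, which has no effect because $\Delta$ is harmonic. The direction of projection contributes a phase, which has no effect because $\Delta$ is homogeneous. What remains is the identity in distribution
\begin{align}\label{law}
(p_j)_{j=1}^D\overset{d}{=}\Big(\eta\lambda_j+\frac{\sigma}{\sqrt D}\,\xi_j\Big)_{j=1}^D .
\end{align}
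Here $\lambda$ is a GUE spectrum, and the $\xi_j$ are standard real Gaussians, independent of one another and of $\lambda$. Equation~\eqref{scaling} is a direct consequence: $\eta$ rescales the time, and the displacements supply the Gaussian factor.

The large-$D$ approximations of Ref.~\cite{Sen} follow from the exact results. Put $r=\eta|T|$ and $g=e^{-\sigma^2|T|^2/D}$. Section~\ref{S2} shows that
\begin{gather}
\frac1D\cF_{\rm dis}(t,s)=g\,\frac{J_1(2r)^2}{r^2}+o(1),\label{disasy}\\
\big|\cF_{\rm conn}(t,s)-g\,R(r)\big|\le\frac{2g}{\sqrt D}.\label{connasy}
\end{gather}
Equation~\eqref{disasy} holds as $D\to\infty$, uniformly for $0\le\tau\le1$ and bounded $|T|$. Equation~\eqref{connasy} holds for all $D$, $T$ and $0\le\tau\le1$. Here $J_1$ is the Bessel function, and $R$ is the known GUE profile~\cite{BH,Liu},
\begin{align}\label{R}
R(r)=\frac2\pi\arccos\frac r{2D}-\frac{r\sqrt{4D^2-r^2}}{2\pi D^2}
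\end{align}
for $r<2D$, with $R(r)=0$ otherwise. These estimates are too coarse to locate the dip. For that purpose one needs the finer asymptotics of Ref.~\cite{ABO}.

\textit{Discussion.--}
Equation~\eqref{law} explains why a scaling relation exists. Since it concerns the joint law of all $D$ projections, it also applies to higher moments of the form factor in a fixed direction. At $\tau=0$, it says that twice the real parts of the GinUE eigenvalues are distributed as GUE levels displaced by independent Gaussians of variance $1/D$. This is a finite-$D$ version of the fact that the circular law projects onto the semicircle law. Hall and Ho~\cite{HH} approach that fact differently, through a heat flow on characteristic polynomials.

The ingredients of the proof are classical. Computing Gaussian integrals of harmonic polynomials by letting them act as differential operators is a standard device; see Macdonald~\cite{Mac}. The separation of a Gaussian factor from a plane wave is familiar from the lowest Landau level~\cite{GJ}. The matrix $M$ below is, up to normalization, the oscillator matrix used for the GUE in Refs.~\cite{dC,Oku}. Our contribution is to apply the first device to the joint characteristic function of the projected spectrum. This replaces the orthogonal polynomial calculation and yields Eq.~\eqref{law}.

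\begin{thebibliography}{99}
\bibitem{BH} E. Br\'ezin and S. Hikami, Spectral form factor in a random matrix theory, Phys. Rev. E \textbf{55}, 4067 (1997).
\bibitem{dC} A. del Campo, J. Molina-Vilaplana, and J. Sonner, Scrambling the spectral form factor: unitarity constraints and exact results, Phys. Rev. D \textbf{95}, 126008 (2017).
\bibitem{Oku} K. Okuyama, Spectral form factor and semi-circle law in the time direction, arXiv:1811.09988.
\bibitem{LPC} J. Li, T. Prosen, and A. Chan, Spectral statistics of non-Hermitian matrices and dissipative quantum chaos, Phys. Rev. Lett. \textbf{127}, 170602 (2021).
\bibitem{Sen} S. Sen, S. Kumar, A. Sarkar, and M. Kulkarni, Dissipative spectral form factor for elliptic Ginibre unitary ensemble and applications, arXiv:2407.17148.
\bibitem{vEM} S. J. L. van Eijndhoven and J. L. H. Meyers, New orthogonality relations for the Hermite polynomials and related Hilbert spaces, J. Math. Anal. Appl. \textbf{146}, 89 (1990).
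\bibitem{DGIL} P. Di Francesco, M. Gaudin, C. Itzykson, and F. Lesage, Laughlin's wave functions, Coulomb gases and expansions of the discriminant, Int. J. Mod. Phys. A \textbf{9}, 4257 (1994).
\bibitem{For} P. J. Forrester, Ensemble inter-relations in random matrix theory, arXiv:2409.00964, Sec.~4.
\bibitem{ABO} G. Akemann, S.-S. Byun, and S. Oh, Dissipative spectral form factor of the complex elliptic Ginibre ensemble across various non-Hermiticity regimes, arXiv:2605.28319.
\bibitem{FKS} Y. V. Fyodorov, B. A. Khoruzhenko, and H.-J. Sommers, Phys. Rev. Lett. \textbf{79}, 557 (1997); Universality in the random matrix spectra in the regime of weak non-Hermiticity, arXiv:chao-dyn/9802025.
\bibitem{Mehta} M. L. Mehta, \textit{Random Matrices}, 3rd ed. (Elsevier, 2004).
\bibitem{Liu} J. Liu, Spectral form factors and late time quantum chaos, Phys. Rev. D \textbf{98}, 086026 (2018).
\bibitem{HH} B. C. Hall and C.-W. Ho, The heat flow conjecture for random matrices, arXiv:2202.09660.
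\bibitem{Mac} I. G. Macdonald, The volume of a compact Lie group, Invent. Math. \textbf{56}, 93 (1980).
\bibitem{GJ} S. M. Girvin and T. Jach, Formalism for the quantum Hall effect: Hilbert space of analytic functions, Phys. Rev. B \textbf{29}, 5617 (1984).
\bibitem{Dau} I. Daubechies, Time-frequency localization operators: a geometric phase space approach, IEEE Trans. Inf. Theory \textbf{34}, 605 (1988).
\bibitem{AGR} L. D. Abreu, K. Gr\"ochenig, and J. L. Romero, Harmonic analysis in phase space and finite Weyl--Heisenberg ensembles, J. Stat. Phys. \textbf{174}, 1104 (2019).
\end{thebibliography}

\onecolumngrid
\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
\textbf{\underline{Supplemental Material}}
\end{center}

Section~\ref{S1} contains the whole proof of the exact results, Eqs.~\eqref{dis}--\eqref{scaling} and~\eqref{law}. Section~\ref{S2} deduces the large-$D$ estimates and is not used in Sec.~\ref{S1}.

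\section{Derivation of the exact DSFF}\label{S1}

\subsection{Scaling relation}

Let $X_j,Y_j$, $1\le j\le D$, be independent centred real Gaussians with variances $(1+\tau)/2$ and $(1-\tau)/2$, respectively, and let $\E$ denote their expectation. Put $Z_j=X_j+iY_j$ and $P_j=X_j\cos\varphi+Y_j\sin\varphi$. Then
\begin{equation}\label{cov}
\begin{gathered}
\E Z_j^2=\tau,\qquad \E|Z_j|^2=1,\qquad
\E P_jZ_j=\frac{(1+\tau)\cos\varphi+i(1-\tau)\sin\varphi}{2}=\eta\omega,\\
\E P_j^2=\frac{(1+\tau)\cos^2\varphi+(1-\tau)\sin^2\varphi}{2}=\eta^2+\sigma^2,
\end{gathered}
\end{equation}
for some $\omega$ with $|\omega|=1$. Write $u\cdot v=\sum_ju_jv_j$. By Eq.~\eqref{jpdf}, or by the GUE density when $\tau=1$, the characteristic function of the projected spectrum is
\begin{align}\label{chi}
\chi_{\tau,\varphi}(k):=\big\langle e^{i\sqrt D\,k\cdot p}\big\rangle
=\frac{\E\big[|\Delta(Z)|^2e^{ik\cdot P}\big]}{\E|\Delta(Z)|^2},\qquad k\in\mathbb R^D .
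\end{align}
Any complex linear combination $W$ of the $X_j$ and $Y_j$ satisfies $\E e^W=e^{\E W^2/2}$. Hence, for $u,v\in\mathbb C^D$,
\begin{align}\label{gauss}
\E\,e^{u\cdot Z+v\cdot\bar Z+ik\cdot P}
=e^{-(\eta^2+\sigma^2)|k|^2/2}\;e^{\tau(u\cdot u+v\cdot v)/2}\;e^{u\cdot v+i\eta k\cdot(\omega u+\bar\omega v)} .
\end{align}
For an entire function $f(u,v)$, set $\Lambda f=\Delta(\partial_u)\Delta(\partial_v)f\big|_{u=v=0}$. Gaussian tails allow differentiation under $\E$, so $\Lambda$ sends the left side of Eq.~\eqref{gauss} to the numerator in Eq.~\eqref{chi}. On the right side we use two properties.

(i) \emph{Multiplying $f$ by $e^{\tau(u\cdot u+v\cdot v)/2}$ does not change $\Lambda f$.} The polynomial $\nabla^2\Delta$ is antisymmetric, hence divisible by $\Delta$. Its degree is lower than that of $\Delta$, so it vanishes. For any polynomial $Q$ we have $Q(\partial_u)(u_jf)|_{u=0}=(\partial_jQ)(\partial_u)f|_{u=0}$, as one checks on monomials. Applying this twice and summing over $j$ gives
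\begin{align}
\Delta(\partial_u)\big[(u\cdot u)f\big]\big|_{u=0}=(\nabla^2\Delta)(\partial_u)f\big|_{u=0}=0 .
\end{align}
Since $e^{\tau u\cdot u/2}-1$ is $u\cdot u$ times an entire function, the factor $e^{\tau u\cdot u/2}$ may be dropped. The same holds for $v$.

(ii) \emph{Replacing $(u,v)$ by $(\bar\omega u,\omega v)$ does not change $\Lambda f$.} Indeed, $\Delta$ is homogeneous of degree $d=D(D-1)/2$, so $\Lambda f$ is multiplied by $\bar\omega^d\omega^d=1$.

Property (i) removes the middle factor in Eq.~\eqref{gauss}, and (ii) then removes $\omega$ from the last factor. Dividing by the value at $k=0$, we obtain
\begin{align}\label{master}
\chi_{\tau,\varphi}(k)=e^{-\sigma^2|k|^2/2}\,G(\eta k),\qquad
G(k):=e^{-|k|^2/2}\,\frac{\Lambda e^{u\cdot v+ik\cdot(u+v)}}{\Lambda e^{u\cdot v}} .
\end{align}
The function $G$ depends on neither $\tau$ nor $\varphi$. At $\tau=1$ and $\varphi=0$ we have $\sigma=0$ and $\eta=1$, so $G=\chi_{1,0}$ is the characteristic function for the GUE. Equation~\eqref{master} is therefore the identity in distribution~\eqref{law}.

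Put $\kappa=|T|/\sqrt D$. The eigenvalues are exchangeable, so Eqs.~\eqref{def} and~\eqref{split} read
\begin{align}\label{FfromChi}
\cF_{\rm dis}=D\,\big|\chi_{\tau,\varphi}(\kappa,0,\dots,0)\big|^2,\qquad
\cF_{\rm dis}-\cF_{\rm conn}=\cF-1=(D-1)\,\chi_{\tau,\varphi}(\kappa,-\kappa,0,\dots,0),
\end{align}
where the last expression means zero if $D=1$. By Eq.~\eqref{master}, both quantities equal $e^{-\sigma^2\kappa^2}$ times their GUE values at time $\eta|T|=\sqrt{D\bT}$. This proves the scaling relation~\eqref{scaling}.

\subsection{Disconnected and connected parts}

The exponential in the numerator of $G$ factorizes over $j$. For scalars $u,v$, real $a$ and integers $n,m\ge0$, define
\begin{align}\label{Mdef}
M_{nm}(a)=\frac1{m!}\,\partial_u^n\partial_v^m\,e^{uv+ia(u+v)}\Big|_{u=v=0}.
\end{align}
Then $M_{nm}(0)=\delta_{nm}$, and the symmetry $u\leftrightarrow v$ gives $m!\,M_{nm}=n!\,M_{mn}$. Taking the $u$ derivatives first shows that $M_{nm}(a)$ is the coefficient of $v^m$ in $(v+ia)^ne^{iav}$. By the binomial theorem and the definition~\eqref{lag},
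\begin{align}\label{M}
M_{nm}(a)=\sum_{l=\max(0,m-n)}^{m}\binom n{m-l}\frac{(ia)^{n-m+2l}}{l!}=(ia)^{n-m}L_m^{(n-m)}(a^2).
\end{align}
Now use $\Delta(u)=\sum_\alpha\sgn(\alpha)\prod_ju_j^{\alpha_j}$, where $\alpha$ runs over the orderings of $0,\dots,D-1$. The factor $\prod_{m<D}m!$ cancels between the numerator and denominator of $G$, leaving
\begin{align}\label{perm}
G(k)=\frac{e^{-|k|^2/2}}{D!}\sum_{\alpha,\beta}\sgn(\alpha)\sgn(\beta)\prod_{j=1}^DM_{\alpha_j\beta_j}(k_j).
\end{align}
In a nonzero term, $k_j=0$ forces $\beta_j=\alpha_j$. For $k=(a,0,\dots,0)$ this leaves only $\beta=\alpha$. For $k=(a,-a,0,\dots,0)$ it also allows the exchange of the first two entries. There are $(D-1)!$ orderings with a given first entry, and $(D-2)!$ with two given distinct first entries. Hence
\begin{align}
D\,G(a,0,\dots,0)&=e^{-a^2/2}\sum_{n=0}^{D-1}M_{nn}(a),\label{one}\\
D(D-1)\,G(a,-a,0,\dots,0)&=e^{-a^2}\sum_{n,m=0}^{D-1}\big[M_{nn}(a)M_{mm}(-a)-M_{nm}(a)M_{mn}(-a)\big].\label{two}
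\end{align}
The terms $n=m$ in Eq.~\eqref{two} vanish and have been included for convenience; for $D=1$ both sides are zero. Equation~\eqref{M}, together with $\sum_{n<D}\binom nl=\binom D{l+1}$ and $M_{mn}=(m!/n!)M_{nm}$, gives
\begin{align}\label{traces}
\sum_{n=0}^{D-1}M_{nn}(\pm a)=L_{D-1}^{(1)}(a^2),\qquad
M_{nm}(a)M_{mn}(-a)=\frac{m!}{n!}\,a^{2(n-m)}\big[L_m^{(n-m)}(a^2)\big]^2 .
\end{align}
Take $a=\eta\kappa$, so that $a^2=\bT$, and insert Eqs.~\eqref{master} and~\eqref{one}--\eqref{traces} into Eq.~\eqref{FfromChi}. By Eq.~\eqref{cov}, the Gaussian factors combine to
\begin{align}
e^{-(\sigma^2+\eta^2)\kappa^2}=e^{-\frac{(1+\tau)t^2+(1-\tau)s^2}{2D}} .
\end{align}
Equation~\eqref{one} then gives Eq.~\eqref{dis}. The first product in Eq.~\eqref{two} reproduces $\cF_{\rm dis}$, so the second gives Eq.~\eqref{conn}. This completes the proof.

\section{Large-$D$ estimates for the DSFF}\label{S2}

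By Eq.~\eqref{scaling}, it suffices to prove Eqs.~\eqref{disasy} and~\eqref{connasy} for the GUE at time $r=\eta|T|\le|T|$. For the disconnected part, Eq.~\eqref{lag} gives
\begin{align}
\frac1DL_{D-1}^{(1)}\Big(\frac{r^2}D\Big)=\sum_{l\ge0}\frac1{D^{l+1}}\binom D{l+1}\frac{(-r^2)^l}{l!}
\;\longrightarrow\;\sum_{l\ge0}\frac{(-r^2)^l}{l!\,(l+1)!}=\frac{J_1(2r)}r .
\end{align}
The convergence is uniform for bounded $r$, because $0\le D^{-l-1}\binom D{l+1}\le1/(l+1)!$. Since also $e^{-r^2/D}\to1$, Eq.~\eqref{disasy} follows.

For the connected part, we replace the cutoff $m<D$ by restriction to a disk, a standard comparison in phase-space localization~\cite{Dau,AGR}. Put $a=r/\sqrt D$. The monomials $e_n(v)=v^n/\sqrt{n!}$ are orthonormal for $d\mu=\pi^{-1}e^{-|v|^2}d^2v$ on $\mathbb C$. So are the functions
\begin{align}
\psi_n(v)=e^{-a^2/2+iav}e_n(v+ia)=\sum_{m\ge0}U_{nm}e_m(v),\qquad
U_{nm}=e^{-a^2/2}\sqrt{\frac{m!}{n!}}\,M_{nm}(a),
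\end{align}
because $|e^{-a^2/2+iav}|^2e^{-|v|^2}=e^{-|v+ia|^2}$. By Bessel's inequality, $w_m=\sum_{n<D}|U_{nm}|^2$ lies in $[0,1]$. By Eqs.~\eqref{conn} and~\eqref{M}, $D\cF^{\rm GUE}_{\rm conn}(r)=\sum_{m<D}w_m$.

Let $B$ be the disk $|v|^2\le D$, and let $N$ be a Poisson variable of mean $D$. The $e_m$ remain orthogonal on $B$, with squared norms $\gamma_m=\int_0^Dx^me^{-x}dx/m!=\Pr(N>m)$. Therefore
\begin{align}\label{err1}
\Big|D\cF^{\rm GUE}_{\rm conn}(r)-\sum_{m\ge0}\gamma_mw_m\Big|
\le\sum_{m<D}(1-\gamma_m)+\sum_{m\ge D}\gamma_m=\E|N-D|\le\sqrt D ,
\end{align}
and
\begin{align}\label{overlap}
\sum_{m\ge0}\gamma_mw_m=\sum_{n<D}\int_B|\psi_n|^2d\mu=\int_{B+ia}\varrho(v)\,d^2v,\qquad
\varrho(v)=\frac{e^{-|v|^2}}\pi\sum_{n<D}\frac{|v|^{2n}}{n!}.
\end{align}
We have $0\le\varrho\le1/\pi$, and both $\varrho$ and $\mathbf 1_B/\pi$ have integral $D$. Consequently
\begin{align}\label{err2}
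\int_{\mathbb C}\Big|\varrho-\frac{\mathbf 1_B}\pi\Big|\,d^2v=2\int_{\mathbb C\setminus B}\varrho\,d^2v
=2\sum_{n<D}(1-\gamma_n)=\E|N-D|\le\sqrt D ,
\end{align}
where the last equality uses $\E N=D$. By Eqs.~\eqref{err1}--\eqref{err2}, $\cF^{\rm GUE}_{\rm conn}(r)$ is within $2/\sqrt D$ of $\operatorname{area}[B\cap(B+ia)]/(\pi D)$. Two disks of radius $\sqrt D$ with centres at distance $a<2\sqrt D$ overlap in the area $2D\arccos[a/(2\sqrt D)]-(a/2)\sqrt{4D-a^2}$, and the area is zero for $a\ge2\sqrt D$. The ratio is thus $R(r)$ of Eq.~\eqref{R}, which proves Eq.~\eqref{connasy}.

\end{document}
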